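# The exact parameter range and convergence rate of the matrix splitting-based fixed-point iteration method for the vertical nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Mu proved that their fixed-point iteration (FPI) method for the vertical nonlinear complementarity problem converges under a smallness condition on several matrix norms. We replace this condition by two of its consequences: the inner splitting iteration contracts, and the two mappings of the problem form a strongly monotone pair. On a family of problem classes that includes theirs, we determine the exact worst-case convergence rate for each relaxation parameter, and the exact interval of convergent parameters in closed form. We also identify the worst-case optimal parameter under their condition, and find it asymptotically for weakly monotone problems. A second technique extends convergence to all absolute norms.

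## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and maps $\phi,\psi:\mathbb R^n\to\mathbb R^n$ that act componentwise, the vertical nonlinear complementarity problem (VNCP) asks for $x\in\mathbb R^n$ with
$$u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0.\tag{1}$$
Constant $\phi,\psi$ give the vertical linear complementarity problem, for which projected and modulus-based methods are available (Mezzadri and Galligani 2022; He and Vong 2022). Modulus-based methods for (1) were developed by Xie et al. (2023) and Fu et al. (2025).

Wang and Mu (2025) added a relaxation parameter $\tau>0$. For a positive diagonal matrix $\Omega$ and a splitting $A+\Omega B=M-N$ with $M$ nonsingular, their FPI method is
$$\begin{cases}x^{k+1}=M^{-1}[Nx^k+y^k-\phi(x^k)-\Omega\psi(x^k)],\\ y^{k+1}=(1-\tau)y^k+\tau|u(x^{k+1})-\Omega v(x^{k+1})|.\end{cases}\tag{2}$$
Let $L_1,L_2$ be Lipschitz constants of $\phi,\psi$, and put
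$$\alpha=\|M^{-1}\|_2,\quad\beta=\|N\|_2+L_1+L_2\|\Omega\|_2,\quad\gamma=\|A-\Omega B\|_2+L_1+L_2\|\Omega\|_2.$$
Their main result (Theorem 3.1 there) gives convergence when
$$\alpha(\beta+\gamma)<1,\qquad0<\tau<\frac{2(1-\alpha\beta)}{1-\alpha\beta+\alpha\gamma}.\tag{3}$$
They leave the optimal $\tau$ open. We know of no later improvement of (3).

The closest related results concern absolute value equations $Ax-|x|=b$, where the FPI idea is due to Ke (2020). For $\|A^{-1}\|_2<1$, Liu et al. (2024) obtained the range $0<\tau<2/(1+\|A^{-1}\|_2)$ and showed that $\tau=1$ minimizes their error bound. Li et al. (2023) treated general splittings. Like (3), these results come from bounding two error norms by a nonnegative $2\times2$ matrix. For (2), that argument gives nothing unless it already covers $\tau=1$.

We show that relaxation makes (2) converge on a much larger class. Write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$, for arbitrary $x,x'$. The pair $(u,\Omega v)$ is *strongly monotone* if
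$$\Delta u^T\Omega\,\Delta v\ge\mu\|\Delta x\|_2^2\quad\text{for some }\mu>0.\tag{4}$$
Then $\|\Delta(u-\Omega v)\|_2\le c\|\Delta(u+\Omega v)\|_2$ for some $c<1$. The results are as follows.

1. The hypothesis $\alpha(\beta+\gamma)<1$ can be replaced by its consequences $a:=\alpha\beta<1$ and (4). The method then converges for $0<\tau<\tau_*$, where
$$\tau_*=\begin{cases}\dfrac{2(1-a)}{1-a+c(1+a)},&c^2\le\dfrac{1+a^2}{(1+a)^2},\\[3mm]\dfrac{2}{1+\sqrt{1+\dfrac{4a^2}{(1-a^2)^2(1-c^2)}}},&\text{otherwise.}\end{cases}\tag{5}$$
No larger interval is valid in terms of $a$ and $c$. Theorem 3.2 contains both this statement and (3).

2. For each $\tau$, the worst-case rate over nonlinear problems of all dimensions equals the worst-case rate over linear problems of dimension two (Theorem 3.1).

3. Convergence extends to every absolute norm. In the second case of (5), the interval shrinks by a factor of at most six (Theorem 3.3).

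4. Under the norm bounds of Wang and Mu alone, $\tau=1$ is worst-case optimal. Under (4), with $a\in(0,1)$ fixed and $c\to1$, the optimal parameter is asymptotic to $\tau_*/\sqrt3$ (Theorem 3.4).

That a sufficiently small $\tau$ should work agrees with the two-time-scale principle (Borkar 1997; Chandak 2025); our aim is the exact threshold. For $a=0$ the method relaxes a single contraction, and the range $\tau<2/(1+c)$ is familiar from Douglas–Rachford splitting (Giselsson 2017). The proof of Theorem 3.1 uses frequency-domain multipliers (Zames and Falb 1968; Megretski and Rantzer 1997) with exponential weights (Boczar et al. 2015; Lessard et al. 2016). Its new step is an explicit multiplier that loses nothing. Theorem 3.3 adapts the recursive bounds for Krasnosel'skiĭ–Mann iterates of Baillon and Bruck (1996), Cominetti et al. (2014) and Bravo et al. (2019).

Section 2 introduces the problem classes, and Section 3 contains the convergence theory. Examples follow in Section 4 and conclusions in Section 5.

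## 2 The fixed point iteration method for the VNCP

Unless stated otherwise, $\|x\|=\|Wx\|_2$ for a fixed positive diagonal matrix $W$. A norm is *absolute* if $\||x|\|=\|x\|$. Such a norm satisfies $\||x|-|x'|\|\le\|x-x'\|$. We write $\mathbf 1$ for the vector of ones and $\rho(\cdot)$ for the spectral radius. Set
$$p=u+\Omega v,\qquad q=u-\Omega v,\qquad f(x)=Mx-p(x).$$
Then (2) reads
$$Mx^{k+1}=f(x^k)+y^k,\qquad y^{k+1}=(1-\tau)y^k+\tau|q(x^{k+1})|.\tag{6}$$
Since $p-|q|=2\min(u,\Omega v)$, problem (1) is equivalent to $p(x)=|q(x)|$, as observed by Fu et al. (2025).

Fix $a,b,c\ge0$ with
$$a<1,\qquad c^2+\frac{b^2}{(1-a)^2}<1.\tag{7}$$
Let $\mathcal C(a,b,c)$ be the class of problems (1) of any dimension, together with $\Omega$ and $M$, for which
$$\|\Delta f\|\le a\|M\Delta x\|,\qquad\|\Delta q\|^2\le b^2\|M\Delta x\|^2+c^2\|\Delta p\|^2\qquad\text{for all }x,x'.\tag{8}$$
The splitting is otherwise arbitrary, so the Jacobi, Gauss–Seidel and SOR versions are all allowed.

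**Lemma 2.1.** *Let $W=I$.*

1. *If $\alpha(\beta+\gamma)<1$, then the problem belongs to $\mathcal C(\alpha\beta,\alpha\gamma,0)$ and (4) holds.*
2. *If $\alpha\beta<1$ and (4) holds, then it belongs to $\mathcal C(\alpha\beta,0,c)$, where $c^2=1-4\mu/L^2$ and $L$ is a Lipschitz constant of $p$.*

**Proof.** We have $\|\Delta f\|\le\beta\|\Delta x\|$, $\|\Delta q\|\le\gamma\|\Delta x\|$ and $\|\Delta x\|\le\alpha\|M\Delta x\|$. In particular, $\|\Delta p\|\ge(1/\alpha-\beta)\|\Delta x\|$. Both statements follow from these bounds and the identity $\|\Delta p\|^2-\|\Delta q\|^2=4\Delta u^T\Omega\Delta v$. ∎

**Lemma 2.2.** *Suppose that $f\circ M^{-1}$ is a contraction in some norm, and that $\|\Delta q\|\le c_1\|\Delta p\|$ in an absolute norm, with $c_1<1$. Then $p$ is a bijection with Lipschitz inverse, and $G=|q|\circ p^{-1}$ is a $c_1$-contraction. Problem (1) has exactly one solution $x^*$, and $y^*=p(x^*)$ is the fixed point of $G$. This applies to every member of $\mathcal C(a,b,c)$.*

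**Proof.** The equation $p(x)=y$ says that $Mx$ is a fixed point of the contraction $z\mapsto f(M^{-1}z)+y$. It therefore has a unique solution, which is Lipschitz in $y$. The bound on $\Delta q$ makes $G$ a contraction, and $x$ solves (1) exactly when $G$ fixes $p(x)$. Under (8) we have $\|\Delta p\|\ge(1-a)\|M\Delta x\|$, so we can take $c_1^2=c^2+b^2/(1-a)^2$. ∎

## 3 Convergence analysis

Put $d=\sqrt{b^2+c^2(1+a)^2}$. Let $\Lambda(\tau)$ be the compact set of all $\lambda\in\mathbb C$ for which there are $\nu,g\in\mathbb C$ with
$$(\lambda-\nu)(\lambda-1+\tau)=\tau g\lambda,\qquad|\nu|\le a,\qquad|g|^2\le b^2+c^2|1-\nu|^2.\tag{9}$$
Define
$$\varrho(\tau)=\max\{|\lambda|:\lambda\in\Lambda(\tau)\}.$$
This function is continuous. Taking $g=0$ shows that $\varrho(\tau)\ge\max\{a,|1-\tau|\}$. We first prove that it is the exact worst-case rate.

**Theorem 3.1.** *Assume (7) and let $0<\tau<2$.*

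1. *If $\varrho(\tau)<r<1$, there is $C=C(a,b,c,\tau,r)$ such that, for every member of $\mathcal C(a,b,c)$ and all $x^0,y^0$,*
$$\|M(x^k-x^*)\|+\|y^k-y^*\|\le Cr^k\big(\|M(x^0-x^*)\|+\|y^0-y^*\|\big).\tag{10}$$
2. *Some member with $n=2$ and constant $\phi,\psi$ has an orbit with $\|x^k-x^*\|=\delta\min\{\varrho(\tau),1\}^k$ for all $k$, where $\delta>0$.*

**Proof.** We start with part 1. Let $z^k=M(x^k-x^*)$, $w^k=f(x^k)-f(x^*)$ and $e^k=y^k-y^*$. By (6) and (8), for $k\ge0$,
$$z^{k+1}=w^k+e^k,\qquad\|w^k\|\le a\|z^k\|,\tag{11}$$
and for $k\ge1$,
$$\|e^k-(1-\tau)e^{k-1}\|^2\le\tau^2\big(b^2\|z^k\|^2+c^2\|z^k-w^k\|^2\big),\tag{12}$$
$$\|w^k-w^{k-1}\|\le a\|z^k-z^{k-1}\|.\tag{13}$$

*Case 1: $\tau\ge1$ or $ac=0$.* Here the argument of Wang and Mu suffices. By (11) and (12),
$$\begin{bmatrix}\|z^{k+1}\|\\\|e^{k+1}\|\end{bmatrix}\le T\begin{bmatrix}\|z^k\|\\\|e^k\|\end{bmatrix},\qquad T=\begin{bmatrix}a&1\\\tau da&\tau d+|1-\tau|\end{bmatrix}.$$
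The number $\rho(T)$ is the larger root of
$$(t-a)(t-|1-\tau|)-\tau dt.\tag{14}$$
If $\tau\ge1$, then $(\lambda,\nu,g)=(-\rho(T),-a,-d)$ satisfies (9). If $\tau<1$ and $ac=0$, then $(\rho(T),a,d)$ does. Hence $\rho(T)\le\varrho(\tau)<r$, which gives (10).

*Case 2: $\tau<1$ and $a,c>0$.* We proceed in three steps.

*Step 1: a Hermitian form.* For $|\lambda|=r$, the number $s=|\lambda-1|^2$ ranges over $\mathcal I=[s_0,(1+r)^2]$, where $s_0=(1-r)^2>0$. The quantity
$$R=\frac{|\lambda-1+\tau|^2}{\tau^2r^2}=\frac{(1-\tau)s+\tau r^2-\tau(1-\tau)}{\tau^2r^2}$$
is affine in $s$, with slope $\ell=(1-\tau)/(\tau r)^2>0$. Since $\lambda\notin\Lambda(\tau)$,
$$R|\lambda-\nu|^2>b^2+c^2|1-\nu|^2\qquad\text{for all }|\nu|\le a.\tag{15}$$
For real $\eta$ and $(z,w)\in\mathbb C^2$, consider
$$H_\eta(z,w)=R|\lambda z-w|^2-b^2|z|^2-c^2|z-w|^2+\eta(|w|^2-a^2|z|^2).$$
Put $P=Rr^2-b^2-c^2$, $Q=R-c^2$ and $V=R\lambda-c^2$. The matrix of $H_\eta$ has diagonal entries $P-a^2\eta$ and $Q+\eta$. Its off-diagonal entries have squared modulus
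$$|V|^2=R^2r^2-Rc^2(1+r^2-s)+c^4.$$
Its determinant is therefore $D(s)-a^2(\eta-\eta_*(s))^2$, where
$$D(s)=\frac{(P+a^2Q)^2}{4a^2}-|V|^2,\qquad\eta_*(s)=\frac{R(r^2-a^2)-b^2-c^2(1-a^2)}{2a^2}.$$
Taking $|\nu|=a$ in (15) gives $P+a^2Q>2a|V|$. Thus $D>0$ on $\mathcal I$. Also $(P-a^2\eta)+a^2(Q+\eta)>0$, so $H_\eta$ is positive definite whenever its determinant is positive.

*Step 2: the multiplier.* We claim that there are $\eta_0,\eta_1\ge0$ such that $H_{\eta_0+\eta_1s}$ is positive definite for all $s\in\mathcal I$. The function $\eta_*$ is affine with slope $\ell(r^2-a^2)/(2a^2)>0$. If $\eta_*(0)\ge0$, we take $\eta_*$ itself.

Suppose that $\eta_*(0)<0$. Let $\bar s$ minimize $D$ on $\mathcal I$, and take $\eta_0=0$ and $\eta_1=\eta_*(\bar s)/\bar s$. Applying (15) with $\lambda=r$ and $\nu=a$ gives
$$2a^2\eta_*(s_0)\ge\big(b^2+c^2(1-a)^2\big)\frac{r+a}{r-a}-b^2-c^2(1-a^2)\ge\frac{2ac^2(1-a)(1-r)}{r-a}.$$
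For $s>0$, the ratio $\eta_*(s)/s$ increases and stays below the slope of $\eta_*$. Since $a<r<1$, it follows that
$$\frac{\ell(r^2-a^2)}{2a^2}\ge\eta_1\ge\frac{\eta_*(s_0)}{s_0}\ge\frac{c^2(1-a)}{a(r-a)(1-r)}\ge\frac{2c^2}{r^2-a^2}.\tag{16}$$
The determinant of $H_{\eta_1s}$ is a polynomial in $s$ of degree at most two. By (16), its coefficient of $s^2$ satisfies
$$\ell\eta_1(r^2-a^2)-a^2\eta_1^2-\ell c^2\ \ge\ \ell\Big(\tfrac12\eta_1(r^2-a^2)-c^2\Big)\ \ge\ 0.$$
So the determinant is convex. It has the same value and derivative as $D$ at $\bar s$. On $\mathcal I$ it is therefore at least
$$D(\bar s)+D'(\bar s)(s-\bar s)\ge D(\bar s)>0,$$
where we used the minimality of $\bar s$. This proves the claim. By compactness, there is $\varepsilon>0$ with
$$H_{\eta_0+\eta_1s}(z,w)\ge\varepsilon(|z|^2+|w|^2)\qquad(|\lambda|=r).\tag{17}$$

*Step 3: return to the iterates.* Fix $K\ge1$. For $k>K$, replace the $y$-update by $e^k=(1-\tau)e^{k-1}$, and keep the $x$-update. The modified orbit still satisfies (11)–(13). Since $r>\max\{a,1-\tau\}$, its errors are square summable with weights $r^{-2k}$.

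For $k<0$, set $z^k=w^k=0$ and $e^k=z^{k+1}-w^k$. Define
$$\begin{aligned}J_k={}&\tau^{-2}\|e^k-(1-\tau)e^{k-1}\|^2-b^2\|z^k\|^2-c^2\|z^k-w^k\|^2\\&+\eta_0\big(\|w^k\|^2-a^2\|z^k\|^2\big)+\eta_1r^2\big(\|w^k-w^{k-1}\|^2-a^2\|z^k-z^{k-1}\|^2\big).\end{aligned}$$
Then $J_k=0$ for $k\le-2$, and $J_k\le0$ for $k\ge1$ by (11)–(13).

Apply Parseval's identity on $|\lambda|=r$ to the transforms $\hat z=\sum_kz^k\lambda^{-k}$, $\hat w=\sum_kw^k\lambda^{-k}$ and $\hat e=\lambda\hat z-\hat w$. Since $r^2|1-\lambda^{-1}|^2=s$, the sum $\sum_kr^{-2k}J_k$ is the mean of $\sum_iW_{ii}^2H_{\eta_0+\eta_1s}(\hat z_i,\hat w_i)$ over this circle. By (17),
$$\varepsilon\sum_{k\ge0}r^{-2k}\big(\|z^k\|^2+\|w^k\|^2\big)\le r^2J_{-1}+J_0\le C_1\big(\|z^0\|^2+\|e^0\|^2\big).$$
Here $\varepsilon$ and $C_1$ depend only on $a,b,c,\tau,r$. The modified and original orbits agree up to step $K$, which is arbitrary. Together with $e^k=z^{k+1}-w^k$, this proves (10).

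We turn to part 2. There is a triple satisfying (9) with $|\lambda|=\min\{\varrho(\tau),1\}$. Indeed, if $\varrho(\tau)>1$, shrink a maximizing $g$ continuously to zero. The roots end at $\nu$ and $1-\tau$, so one of them crosses the unit circle.

Identify $\mathbb R^2$ with $\mathbb C$, and complex numbers with the matrices of multiplication by them. Take
$$W=\Omega=M=I,\quad A=\tfrac12(1-\nu-g),\quad B=\tfrac12(1-\nu+g),\quad\phi\equiv0,\quad\psi\equiv\mathbf 1.\tag{18}$$
Then $f(x)=\nu x-\mathbf 1$, $p(x)=(1-\nu)x+\mathbf 1$ and $q(x)=-gx-\mathbf 1$. Thus (8) holds and $x^*=0$. When $\|gx\|\le1$, the componentwise absolute value of $q(x)$ is $\mathbf 1+gx$. By (9), for small $\delta>0$ the sequence
$$x^k=\delta\lambda^k,\qquad y^k=\mathbf 1+\delta(\lambda-\nu)\lambda^k$$
satisfies (6). ∎

Next we solve the inequality $\varrho(\tau)<1$. Define $\theta_1,\theta_2\in(0,\pi/2]$ by
$$\cos^2\theta_1=c^2+\frac{b^2}{(1-a)^2},\qquad\cos^2\theta_2=c^2+\frac{b^2}{(1+a)^2}.$$
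Put
$$\theta=\theta_1+\theta_2,\qquad h=\sin\theta_1\sin\theta_2>0,\qquad m_*=\left(\frac{2ac}{(1-a^2)\sin\theta}\right)^2,$$
with $m_*=0$ if $c=0$.

**Theorem 3.2.** *Assume (7), let $\tau>0$, and set*
$$\tau_*=\begin{cases}\dfrac{2(1-a)}{1-a+d},&4m_*\cos\theta<h,\\[3mm]\dfrac{2}{1+\sqrt{1+4m_*}},&4m_*\cos\theta\ge h.\end{cases}\tag{19}$$
*The FPI method converges to the unique solution for every member of $\mathcal C(a,b,c)$ and all initial vectors if and only if $\tau<\tau_*$. In that case $\varrho(\tau)<1$, so the convergence is linear.*

**Proof.** If $\tau\ge2$, the construction (18) with $\nu=g=0$ and $\lambda=1-\tau$ gives a nonconvergent orbit. Let $\tau<2$. By Theorem 3.1, it remains to show that $\varrho(\tau)<1$ exactly when $\tau<\tau_*$.

The shrinking argument above shows that $\varrho(\tau)<1$ exactly when $\Lambda(\tau)$ misses the unit circle. This means that (15) holds for all $|\lambda|=1$, where now
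$$s=|\lambda-1|^2\in[0,4],\qquad R=1+ms,\qquad m=\frac{1-\tau}{\tau^2}.$$
Since $m$ decreases on $(0,2)$, failure at one value of $\tau$ implies failure at every larger value. At $s=4$ the worst choice is $\nu=-a$, and (15) becomes
$$(2-\tau)(1-a)>\tau d.\tag{20}$$
If $\tau\ge1$, then (20) implies (15) for all $s$, because $m\le0$, $|\lambda-\nu|\ge1-a$ and $|1-\nu|\le1+a$.

Let $\tau\le1$, so that $m\ge0$, and put $X=R-c^2>0$. We have $|R\lambda-c^2|^2=X^2+c^2Rs\ge X^2$. Hence the minimum over $|\nu|\le a$ of the difference of the two sides of (15) is
$$X(1+a^2)-b^2-2a\sqrt{X^2+c^2Rs}.$$
By (7), $X(1+a^2)>b^2$. Squaring shows that (15) is equivalent to
$$(R-\cos^2\theta_1)(R-\cos^2\theta_2)>m_*sR\sin^2\theta.$$
Since $R-\cos^2\theta_i=R\sin^2\theta_i+ms\cos^2\theta_i$, the left side equals $(h-ms\cos\theta)^2+msR\sin^2\theta$. Thus (15) is equivalent to
$$(h-ms\cos\theta)^2>(m_*-m)\,sR\sin^2\theta.\tag{21}$$
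If $m>m_*$, this holds for all $s\in[0,4]$.

*Case 1: $4m_*\cos\theta\ge h$.* For $m=m_*$, inequality (21) fails at $s=h/(m_*\cos\theta)\in(0,4]$. So $\varrho(\tau)<1$ exactly when $m>m_*$, which is the second line of (19).

*Case 2: $4m_*\cos\theta<h$.* For $0\le m\le m_*$, the function
$$\frac{h-ms\cos\theta}{\sqrt{sR}}=h\sqrt{R/s}-m\cos\theta_1\cos\theta_2\sqrt{s/R}$$
is positive and decreasing on $(0,4]$. Hence (21) holds for all $s$ exactly when it holds at $s=4$. We have already seen that the same is true of (15) when $m>m_*$ or $m\le0$. So $\varrho(\tau)<1$ is equivalent to (20), which is the first line of (19). ∎

**Remark 3.1.** For $(a,b,c)=(\alpha\beta,\alpha\gamma,0)$, Theorem 3.2 recovers the theorem of Wang and Mu and shows that its endpoint is sharp on $\mathcal C(a,b,0)$. For $b=0<c$ we have
$$m_*=\frac{a^2}{(1-a^2)^2(1-c^2)},\qquad h=1-c^2,\qquad\cos\theta=2c^2-1.$$
Then $4m_*\cos\theta\ge h$ means $c^2\ge(1+a^2)/(1+a)^2$, and the two formulas agree at equality. This gives (5). The examples (18) have $\alpha\beta=|\nu|\le a$, so (5) is sharp as stated in the introduction.

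A different technique handles norms that do not come from an inner product. It also allows the splitting to contract in a norm of its own.

**Theorem 3.3.** *Let $\|\cdot\|$ be any absolute norm, and let $\|\cdot\|_*$ be any norm with $\|x\|\le\|x\|_*\le\chi\|x\|$. Suppose that, for some $a,c\in(0,1)$,*
$$\|\Delta f\|_*\le a\|M\Delta x\|_*,\qquad\|\Delta q\|\le c\|\Delta p\|.$$
*If $0<\tau<1$ and*
$$\frac{1-\tau}{\tau^2}\ge\frac{4\chi^2a^2c^2}{(1-a)^2(1-c)},\tag{22}$$
*then the FPI method converges linearly to the unique solution from all initial vectors.*

**Proof.** Put $\sigma=1-\tau$. By the intermediate value theorem, there is $t\in(\sigma,1)$ with
$$(t-\sigma)(1-\sigma t)=c\tau^2t.\tag{23}$$
Equivalently, $\sigma(1-t)^2=(1-c)\tau^2t$. Hence (22) gives $1-t<(1-a)(1-c)/(2\chi ac)$. We can therefore choose $\Gamma$ slightly above $2/(1-c)$, and then $r\in(\sigma,1)$ close to $1$, so that
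$$(c\Gamma+2)\tau\le\Gamma(r-\sigma),\qquad a\big(r+\chi c\Gamma(1-t)\big)\le r^2.\tag{24}$$

Let $G$ be as in Lemma 2.2. For $k\ge1$, set
$$\xi^k=f(x^k)-f(x^{k-1}),\qquad g^k=|q(x^k)|,\qquad\delta_k=c\|\xi^k\|_*.$$
By (6), $p(x^k)=y^{k-1}-\xi^k$ and $M(x^{k+1}-x^k)=\xi^k+y^k-y^{k-1}$. Therefore
$$\delta_{k+1}\le a\big(\delta_k+\chi c\|y^k-y^{k-1}\|\big)\qquad(k\ge1).\tag{25}$$
For $k\le0$, set $y^k=g^k=y^0$ and $\delta_k=\|y^0-G(y^0)\|$. Then, for every integer $k$,
$$y^k=\sigma y^{k-1}+\tau g^k=\tau\sum_{i\ge0}\sigma^ig^{k-i},\qquad\|g^k-G(y^{k-1})\|\le\delta_k.$$

Choose $K$ with $\delta_k\le Kr^k$ for all $k\le1$. We prove by induction on $k$ that
$$\|y^k-y^l\|\le\Gamma Kr^l(1-t^{k-l})\quad(l\le k),\qquad\delta_{k+1}\le Kr^{k+1}.\tag{26}$$
This is clear for $k\le0$. Let $k\ge1$ and $j=k-l\ge1$. The induction hypothesis gives
$$\|g^k-g^{l-i}\|\le c\|y^{k-1}-y^{l-i-1}\|+\delta_k+\delta_{l-i}\le Kr^{l-i-1}\big(c\Gamma+2-c\Gamma t^{j+i}\big).$$
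Sum over $i\ge0$ with weights $\tau\sigma^i$, using $r^{-i-1}\ge1$ in the negative term. By (23) and (24),
$$\|g^k-y^l\|\le Kr^l\left(\frac{(c\Gamma+2)\tau}{r-\sigma}-\frac{c\Gamma\tau t^j}{1-\sigma t}\right)\le\Gamma Kr^l\left(1-\frac{t^{j-1}(t-\sigma)}\tau\right).$$
Consequently,
$$\|y^k-y^l\|\le\sigma\|y^{k-1}-y^l\|+\tau\|g^k-y^l\|\le\Gamma Kr^l(1-t^j).$$
Taking $l=k-1$ and using (24) and (25) gives $\delta_{k+1}\le Kr^{k+1}$. This proves (26).

Thus $y^k$ converges with error $O(r^k)$, and $\xi^k=O(r^k)$. The limit is a fixed point of $G$, so it equals $y^*$. Finally, $x^k=p^{-1}(y^{k-1}-\xi^k)=x^*+O(r^k)$. ∎

**Remark 3.2.** For $\chi=1$, the right side of (22) is $4c^2(1+a)^2(1+c)m_*<32m_*$, with $m_*$ as in Remark 3.1. In the second case of (5), condition (22) therefore holds for $0<\tau\le\tau_*/6$. A theorem for all absolute norms cannot go beyond $\tau_*$, because the Euclidean norm is absolute.

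**Remark 3.3.** For a linear problem, Theorem 3.3 admits every splitting with $\rho(M^{-1}N)<1$. Its hypotheses also follow from the componentwise condition $\rho(E)<1$, where
$$E=\big(|N|+|A-\Omega B|+2L_1I+2L_2\Omega\big)|M^{-1}|.$$
To see this, choose a vector $w>0$ and $a\in(0,1)$ with $w^TE\le aw^T$, and use the norm $w^T|x|$. Then $\|\Delta f\|+\|\Delta q\|\le a\|M\Delta x\|$. Hence $\|\Delta q\|\le a(\|M\Delta x\|-\|\Delta f\|)\le a\|\Delta p\|$.

By (10), the error is reduced by a factor $\delta$ once $k\ge\log(C/\delta)/\log(1/r)$. The best parameter for a class is therefore a minimizer $\tau^{\rm opt}$ of $\varrho$. One exists in $(0,\tau_*)$, since $\varrho$ is continuous, $\varrho(\tau)\ge|1-\tau|$ and $\varrho(\tau_*)\ge1$.

**Theorem 3.4.** *Assume (7).*

1. *If $ac=0$, then $\tau=1$ is optimal, with rate $a+d$. In particular, the optimal worst-case rate on $\mathcal C(\alpha\beta,\alpha\gamma,0)$ is $\alpha(\beta+\gamma)$.*
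2. *If $ac>0$, then every optimal parameter is smaller than $1$.*
3. *Let $b=0$, fix $a\in(0,1)$, and put $\kappa=a/(1-a^2)$. As $\varepsilon=1-c^2\to0$,*
$$\tau_*\sim\frac{\sqrt\varepsilon}\kappa,\qquad\tau^{\rm opt}\sim\frac{\tau_*}{\sqrt3},\qquad1-\varrho(\tau^{\rm opt})\sim\frac{\varepsilon^{3/2}}{3\sqrt3\,\kappa}.$$

**Proof.** At $\tau=1$ the roots in (9) are $0$ and $\nu+g$, so $\varrho(1)=a+d$. At $t=a+d$ the polynomial (14) has the value $d[(1-\tau)(a+d)-|1-\tau|]$. This is nonpositive if $\tau\ge1$. It is also nonpositive if $ac=0$, since (7) then gives $a+d<1$. In both cases $\varrho(\tau)\ge\rho(T)\ge\varrho(1)$. This proves part 1.

Let $ac>0$. Then $|\nu+g|=a+d$ only at $(\nu,g)=(-a,-d)$. The root $\lambda=-(a+d)$ is simple, and implicit differentiation there gives
$$\frac{\partial|\lambda|}{\partial\tau}=\frac{d(1+a+d)}{a+d}>0.$$
So a small decrease of $\tau$ lowers the larger root modulus uniformly for $(\nu,g)$ near this point. Elsewhere the moduli stay below $a+d$ by compactness. Hence $\varrho(\tau)<\varrho(1)$ for some $\tau<1$, which proves part 2.

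In part 3, the formula for $\tau_*$ follows from (5), which also gives $\kappa^2\tau^2<\varepsilon$ for $0<\tau<\tau_*$. All estimates below are uniform in these $\tau$. Write
$$\lambda=1+\tau\xi,\qquad Y=\frac{1-|\lambda|^2}{\tau}=-2\operatorname{Re}\xi-\tau|\xi|^2.$$
A point of $\Lambda(\tau)$ of largest modulus satisfies $1-\tau\le|\lambda|<1$. For small $\varepsilon$, (9) then gives $|1+\xi|\le2(1+a)/(1-a)$. We restrict $\xi$ to this disc.

The values $1/(1-\nu)$ fill the disc with center $1/(1-a^2)$ and radius $\kappa$. Hence $\lambda\in\Lambda(\tau)$ exactly when
$$|1+\xi|^2\le\frac{c^2|1+\tau\xi|^2}{\big(|1+\tau\xi/(1-a^2)|-\kappa\tau|\xi|\big)^2}=(1-\varepsilon)\big(1+2\kappa\tau|\xi|+O(\tau|\operatorname{Re}\xi|+\tau^2|\xi|^2)\big).$$
This condition has the form
$$Y\ge\varepsilon-\kappa^2\tau^2+(|\xi|-\kappa\tau)^2+O\big(\tau(|Y|+|\xi|^2+\varepsilon)\big).\tag{27}$$
Points of $\Lambda(\tau)$ have $Y>0$. Since $|\xi|^2\le2(|\xi|-\kappa\tau)^2+2\varepsilon$, inequality (27) gives $Y\ge\varepsilon-\kappa^2\tau^2-O(\varepsilon^{3/2})$ for them.

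Conversely, take $\xi=-x+i\kappa\tau$ with $2x=\varepsilon-\kappa^2\tau^2+K\varepsilon^{3/2}$. If $K\sqrt\varepsilon\le1$, then $0<x\le\varepsilon$, $|\xi|^2\le2\varepsilon$ and $(|\xi|-\kappa\tau)^2\le\varepsilon^2$. So (27) holds for a sufficiently large fixed $K$. Writing $\tau=t\sqrt\varepsilon/\kappa$, we obtain
$$1-\varrho(\tau)^2=\kappa^{-1}\varepsilon^{3/2}\big(t-t^3+O(\sqrt\varepsilon)\big).$$
On $[0,1]$, the function $t-t^3$ has the unique maximizer $1/\sqrt3$, with value $2/(3\sqrt3)$. Part 3 follows. ∎

## 4 Numerical examples

The numbers below are evaluated from the formulas of Section 3, with $W=I$. No machine experiments are reported.

**Example 4.1.** The first test problem of Wang and Mu has $A=\operatorname{tridiag}(-1,8,-1)$, $B=\operatorname{tridiag}(-1,4,-1)$ and $L_1=L_2=1$. Take $\Omega=5I$, the value stated for their experiments, and the Jacobi splitting $M=28I$. For every $n\ge2$,
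$$\alpha(\beta+\gamma)=\frac{24+20\cos\frac{\pi}{n+1}}{28}>1,\qquad\alpha\beta\le\frac9{14}.$$
So (3) gives no admissible $\tau$. (The Jacobi interval in their Table 1 matches $\Omega=2I$.)

Write $\Delta\phi=\Phi\Delta x$ and $\Delta\psi=\Psi\Delta x$, where $\Phi,\Psi$ are diagonal with entries in $[-1,1]$. Then
$$\Delta v=(B+\Psi)\Delta x,\qquad w:=\Delta u-\Delta v=(4I+\Phi-\Psi)\Delta x.$$
These two symmetric matrices have spectra in $[1,7]$ and $[2,6]$. By the Kantorovich inequality, a symmetric matrix with spectrum in $[l,L]\subset(0,\infty)$ turns a vector by at most $\arcsin\frac{L-l}{L+l}$. Since $\arcsin\frac34+\arcsin\frac12<\frac\pi2$, we have $w^T\Delta v\ge0$. Also $\|w\|\le6\|\Delta v\|$, so
$$\frac{\|\Delta q\|^2}{\|\Delta p\|^2}=\frac{\|w-4\Delta v\|^2}{\|w+6\Delta v\|^2}\le\frac{\|w\|^2+16\|\Delta v\|^2}{\|w\|^2+36\|\Delta v\|^2}\le\frac{13}{18}.$$
Formula (5) with $a=9/14$ and $c^2=13/18$ gives convergence for $0<\tau\le0.379$. This holds for every $n$ and all such $\phi,\psi$.

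The choice $\tau=1$ is not safe here. For $\phi\equiv\mathbf 1$ and $\psi(x)=x$, the iteration near $x^*=0$ has the matrix $I-\frac{10}{28}(B+I)$. It has an eigenvalue at most $-8/7$, so the solution is unstable.

**Example 4.2.** Let $B=I$ and $\psi=0$. Let $A$ have positive definite symmetric part, and let $\phi$ be nondecreasing and Lipschitz. Condition (3) would imply, for every unit vector $x$,
$$2\|Ax\|\ge1/\alpha-\|N\|_2-\|A-\Omega B\|_2>2L_1.$$
Thus (3) fails for every $\Omega$ and every splitting once $L_1$ reaches the smallest singular value of $A$.

Now take $M=\Omega=\omega I$ with $\omega>\|A\|_2+L_1$. Then $\alpha\beta<1$ and (4) holds. Lemma 2.1 and Theorem 3.2 give an interval of convergent parameters, however large $L_1$ is.

## 5 Conclusions

The FPI method converges for a nonempty interval of parameters whenever the inner splitting iteration contracts and $(u,\Omega v)$ is strongly monotone. On each class $\mathcal C(a,b,c)$ we found this interval and the worst-case rate exactly, and the theorem of Wang and Mu is the case $c=0$. Under-relaxation gives no worst-case gain in that case, but it is strictly better than $\tau=1$ whenever $ac>0$.

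The exactness statements concern classes of problems, so an individual problem may allow a larger interval or have a different best parameter. A closed formula for $\tau^{\rm opt}$ when $ac>0$ and the exact constant in (22) remain open.
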